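# Asymptotic Normality under Performativity: A Necessary and Sufficient Condition that Holds Almost Everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction is performative when acting on it changes the data it is meant to describe. Central limit theorems for repeated risk minimization rely on smoothness of the unknown map from policies to distributions, although the algorithm converges for maps that are only Lipschitz in Wasserstein distance. We develop inference for such maps, assuming finite variance. First, we give a necessary and sufficient condition for joint asymptotic normality of the iterates, at a fixed horizon and at the performative stable point, and we estimate the covariance whenever it holds. Second, we show that the condition can fail, but that for smooth losses it holds after almost every small perturbation of the loss, whatever the distribution map. Linear perturbations suffice at the stable point. They are guaranteed to suffice at all horizons exactly when the contraction factor is at most $1/2$. Third, we prove a finite-sample deviation bound that gives confidence regions even when normality fails.

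## 1 Introduction

Decisions based on a prediction often change the quantity being predicted. A road toll set from a traffic forecast alters the traffic on which the next forecast is trained.

Perdomo et al. [2020] model this feedback by a distribution $\mathcal D(\theta)$ that depends on the deployed parameter $\theta$. For a loss $\ell$, a *performative stable* point satisfies
$$\theta_{\rm PS}=\arg\min_\theta\ \mathbb E_{z\sim\mathcal D(\theta_{\rm PS})}\ell(z;\theta).$$
Repeated risk minimization (RRM) finds it when the loss is smooth and strongly convex and $\mathcal D$ has a small Lipschitz constant in Wasserstein distance.

Li et al. [2025, Theorem 3.4] state a central limit theorem (CLT) for the empirical RRM iterate $\hat\theta_t$ at a fixed round $t$. Its covariance contains the derivative of the population update, which they estimate with a model for the score of $\mathcal D(\theta)$. The latest version of this theorem, due to Gao et al. [2026], assumes positive densities with bounded scores, a continuously differentiable mean gradient, and locally bounded third moments.

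These hypotheses concern the response of the population, which the analyst neither knows nor controls. They cannot simply be dropped. Section 6 shows that the conclusion of Li et al. can fail under the hypotheses listed in their theorem, even when the population update is linear near the trajectory. We therefore ask ***exactly when the CLT holds, how often it holds, and what inference is possible when it does not***.

**Our contributions.** We assume only the three standard conditions of Perdomo et al. and finite variance, except where stated.

(1). We characterize joint asymptotic normality, at a fixed horizon (Theorem 3.3) and at $\theta_{\rm PS}$ (Theorem 3.4). Necessity requires nondegenerate gradient noise. Under the same condition we estimate the covariance without densities or a score model (Theorem 3.5). This also gives the direct inference for $\theta_{\rm PS}$ that Li et al. left for future work.

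(2). For smooth losses, we show that the CLT is generic for *every* Wasserstein-Lipschitz distribution map (Theorem 4.3). It holds for almost every loss in an explicit finite-dimensional family of small perturbations. For linear perturbations we find the sharp threshold on the feedback strength at each horizon.

(3). We prove a self-normalized deviation bound for every batch size and horizon (Theorem 5.1). It yields confidence balls that remain valid when the CLT fails.

### 1.1 Related Work

**Performative prediction.** Perdomo et al. [2020] introduced RRM, and Mendler-Dünner et al. [2020] analyzed stochastic gradient versions. Rodemann et al. [2026] prove generalization bounds under Wasserstein sensitivity on compact sample spaces. These works do not study limit laws.

**Inference under performativity.** The closest works are Li et al. [2025] and Gao et al. [2026]. Zhang et al. [2026] extend the fixed-round CLT to several players and study efficiency. Cutler et al. [2024] prove a CLT at $\theta_{\rm PS}$ for averaged stochastic gradient iterates, assuming a Lipschitz Jacobian and uniform integrability. These CLTs give sufficient conditions. We know of no earlier converse or genericity theorem for RRM.

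**Techniques we build on.**

- Our local expansion is of the kind used for convex M-estimators [Hjort and Pollard, 1993].
- Non-Gaussian limits at kinks, and the use of smaller samples to handle them, are well known [Dümbgen, 1993; Fang and Santos, 2019].
- Generic linear perturbations are a standard device in optimization [Spingarn and Rockafellar, 1979], and general finite-dimensional perturbations underlie prevalence [Hunt et al., 1992]. A threshold of $1/2$ also arises in transversality arguments for self-affine sets [Solomyak, 1998].
- Proposition 4.2 is related to weak differentiability theorems for Lipschitz maps [Ambrosio and Kirchheim, 2000]. We additionally need to control mass that escapes to infinity.
- Theorem 5.1 uses an exponential inequality in the style of Catoni [2012] and the method of mixtures [de la Peña et al., 2004].

## 2 Background

**Repeated risk minimization.** Data lie in $\mathcal Z\subseteq\mathbb R^m$ and parameters in $\mathbb R^d$. Write $g(z;\theta)=\nabla_\theta\ell(z;\theta)$, and write $\mathbb E_a,\mathbb P_a$ for expectation and probability under $z\sim\mathcal D(a)$. The following assumption is in force throughout.

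**Assumption 2.1.**

(a). (*Joint smoothness*) $g$ is $\beta$-Lipschitz in each argument.

(b). (*Strong convexity*) $\ell(z;\cdot)$ is $\gamma$-strongly convex for every $z$.

(c). (*Sensitivity*) $W_1(\mathcal D(a),\mathcal D(a'))\le\varepsilon\|a-a'\|$ for all $a,a'$.

(d). (*Finite variance*) $\mathbb E_a\|g(z;b)\|^2<\infty$ for all $a,b$. No uniformity in $a$ is required.

Set $\rho=\varepsilon\beta/\gamma$ and $F(a,b)=\mathbb E_a\,g(z;b)$. The population update $G(a)$ is the unique zero of $F(a,\cdot)$. The gradient covariance is
$$\Omega(a)=\mathbb E_a\big[g(z;G(a))\,g(z;G(a))^\top\big].$$
Fix $\theta_0=\hat\theta_0$. Given the past, batch $t$ consists of i.i.d. draws $z_{t,1},\dots,z_{t,n}$ from $\mathcal D(\hat\theta_t)$. The population and empirical trajectories are
$$\theta_{t+1}=G(\theta_t),\qquad \hat\theta_{t+1}=\arg\min_\theta\frac1n\sum_{i=1}^n\ell(z_{t,i};\theta).$$

**Theorem 2.2** (Perdomo et al. [2020, Theorem 3.5]). *The map $G$ is $\rho$-Lipschitz. If $\rho<1$, it has a unique fixed point $\theta_{\rm PS}$.*

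We assume $\rho<1$ only in statements about $\theta_{\rm PS}$. In those statements, $t_n\to\infty$ is any sequence of rounds with $\sqrt n\,\rho^{t_n}\to0$. Order $\log n$ rounds suffice.

**Notation.** Norms are Euclidean or spectral, and $e_1,\dots,e_d$ is the standard basis. We write $\Rightarrow$ for weak convergence and $[x]_M$ for the projection of $x$ onto the centered ball of radius $M$. A Gaussian law may have any mean and may be degenerate.

## 3 Inference under Wasserstein Sensitivity

All proofs for Sections 3–5 are in Appendix A.

### 3.1 Central Limit Theorem of $\hat\theta_t$

**Regular points.** Fix $a\in\mathbb R^d$, let $b=G(a)$, and define the rescaled, truncated mean gradient
$$f_n(u,w)=\sqrt n\ \mathbb E_{a+u/\sqrt n}\Big([g(z;b)]_{\sqrt n}+g(z;b+w/\sqrt n)-g(z;b)\Big).$$

**Definition 3.1.** The point $a$ is *regular* if both of the following hold.

(R1). For all $u\in\mathbb R^d$ and $\eta>0$, $\ n\,\mathbb P_{a+u/\sqrt n}\big(\|g(z;b)\|>\eta\sqrt n\big)\to0$.

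(R2). There are matrices $B(a),H(a)$ such that $f_n(u,w)\to B(a)u+H(a)w$ for all $u,w\in\mathbb R^d$.

Condition (R1) says that an estimation error of order $n^{-1/2}$ does not produce an observation large enough to move the next estimate by itself. Condition (R2) is differentiability of the part of the mean gradient that a batch of size $n$ can detect.

At a regular point, $H(a)$ is symmetric, $H(a)\succeq\gamma I$, and $\|B(a)\|\le\beta\varepsilon$ (Section A.2). Define
$$A(a)=-H(a)^{-1}B(a),\qquad\Sigma(a)=H(a)^{-1}\Omega(a)H(a)^{-1}.$$
In particular $\|A(a)\|\le\rho$.

**Proposition 3.2.** *Suppose that $F$ is differentiable at $(a,b)$ and*
$$\sqrt n\ \mathbb E_{a+u/\sqrt n}\big(\|g(z;b)\|-\eta\sqrt n\big)_+\to0\quad\text{for all }u\text{ and all }\eta>0.\tag{1}$$
*Then $a$ is regular, $H(a)=\partial_2F(a,b)$, and $A(a)=\nabla G(a)$. Condition (1) holds if $\|g(z;b)\|^2$ is uniformly integrable under $\mathcal D(a')$ for $a'$ near $a$.*

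**Characterizing the CLT.** Let $U_{n,t}=\sqrt n(\hat\theta_t-\theta_t)$. The initial parameter is deployed without error, so less is required of it. Consider the condition

> $(\mathrm C_T)$: $F(\theta_0,\cdot)$ is differentiable at $\theta_1$, and $\theta_1,\dots,\theta_{T-1}$ are regular.

We denote this derivative by $H(\theta_0)$ and define $\Sigma(\theta_0)$ as above.

**Theorem 3.3** (Necessary and sufficient condition for the CLT). *Fix $T\ge1$.*

*(a). If $(\mathrm C_T)$ holds, then $(U_{n,1},\dots,U_{n,T})\Rightarrow(U_1,\dots,U_T)$, where*
$$U_1=\xi_0,\qquad U_{t+1}=A(\theta_t)U_t+\xi_t,$$
*and the $\xi_t\sim\mathcal N(0,\Sigma(\theta_t))$ are independent. Thus $U_{n,t}\Rightarrow\mathcal N(0,V_t)$, with*
$$V_1=\Sigma(\theta_0),\qquad V_{t+1}=A(\theta_t)V_tA(\theta_t)^\top+\Sigma(\theta_t).\tag{2}$$

*(b). Suppose that $\Omega(\theta_0),\dots,\Omega(\theta_{T-1})$ are positive definite. If $(U_{n,1},\dots,U_{n,T})$ converges to any Gaussian law, then $(\mathrm C_T)$ holds.*

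Part (b) presupposes no derivative of $F$. Even the existence of the population Hessian at $\theta_1$ is a consequence of normality.

### 3.2 Direct Inference for the Performative Stable Point

At the stable point, only the regularity of $\theta_{\rm PS}$ itself matters.

**Theorem 3.4** (CLT at the stable point). *Let $\rho<1$, and consider the pair*
$$\sqrt n\,\big(\hat\theta_{t_n}-\theta_{\rm PS},\ \hat\theta_{t_n+1}-\theta_{\rm PS}\big).$$

*(a). Suppose that $\theta_{\rm PS}$ is regular, and write $A=A(\theta_{\rm PS})$, $\Sigma=\Sigma(\theta_{\rm PS})$. Then the pair converges weakly to $(U,AU+\xi)$, where $U\sim\mathcal N(0,V_\infty)$ and $\xi\sim\mathcal N(0,\Sigma)$ are independent, and*
$$V_\infty=\sum_{k\ge0}A^k\Sigma(A^k)^\top.$$

*(b). If $\Omega(\theta_{\rm PS})\succ0$ and the pair converges to any Gaussian law, then $\theta_{\rm PS}$ is regular.*

### 3.3 Estimation of the Covariance

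From batch $t$, compute
$$\hat\Omega_t=\frac1n\sum_ig(z_{t,i};\hat\theta_{t+1})g(z_{t,i};\hat\theta_{t+1})^\top,\qquad \hat H_te_j=\frac1{\sqrt n}\sum_ig\big(z_{t,i};\hat\theta_{t+1}+e_j/\sqrt n\big),$$
and set $\hat\Sigma_t=\hat H_t^{-1}\hat\Omega_t\hat H_t^{-\top}$.

To estimate $A$, we use $d$ perturbed policies, as Li et al. do. Choose integers $k,J\to\infty$ with $k/n\to0$. For each $j$, draw $J$ independent batches of size $k$ from $\mathcal D(\hat\theta_t+e_j/\sqrt k)$, and let $\tilde\theta_{j,1},\dots,\tilde\theta_{j,J}$ be their empirical risk minimizers. Set
$$\hat A_te_j=\text{coordinatewise median of }\big\{\sqrt k\,(\tilde\theta_{j,l}-\hat\theta_{t+1})\big\}_{l\le J}.$$
The $dJk$ extra observations can be $o(n)$.

Define $\hat V_t$ by substituting these estimates into (2). Let $\hat V_\infty$ solve $V=\hat A_{t_n}V\hat A_{t_n}^\top+\hat\Sigma_{t_n}$. If an inverse or a unique solution does not exist, use an arbitrary value.

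**Theorem 3.5.** *Under $(\mathrm C_T)$, $\hat V_t\to V_t$ in probability for $1\le t\le T$. If $\rho<1$ and $\theta_{\rm PS}$ is regular, then $\hat V_\infty\to V_\infty$ in probability. In the latter case, if $V_\infty\succ0$, then*
$$\mathbb P\Big(n(\hat\theta_{t_n}-\theta_{\rm PS})^\top\hat V_\infty^{-1}(\hat\theta_{t_n}-\theta_{\rm PS})\le\chi^2_{d,1-\delta}\Big)\to1-\delta.$$
*In the former case, the same holds for $(\hat\theta_t,\theta_t,\hat V_t)$ if $V_t\succ0$.*

**Comparison with Li et al. [2025] and Gao et al. [2026].** Under the hypotheses of Gao et al., Proposition 3.2 applies at every point. Theorem 3.3(a) therefore contains their CLT for RRM, with the covariance found by Li et al. Theorem 3.3(b) shows that, with nondegenerate noise, no weaker hypothesis can give joint normality. The covariance estimators in both papers need a correctly specified score model, whereas Theorem 3.5 needs only the condition for the CLT. Their regions for $\theta_{\rm PS}$ are enlarged by a bias bound. Ours uses order $\log n$ rounds and has asymptotically exact coverage.

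## 4 Generic Normality under Performativity

Regularity is a property of the unknown distribution map. We now show that the analyst can secure it through the loss alone.

**Assumption 4.1.** The gradient $g$ is the restriction of a $C^1$ function on $\mathbb R^m\times\mathbb R^d$, and each $\mathcal D(a)$ has a finite mean.

**Proposition 4.2.** *There is a Lebesgue-null set $\mathcal E\subset\mathbb R^d$, depending only on $\mathcal D$, with the following property. For every loss satisfying Assumptions 2.1 and 4.1, the hypotheses of Proposition 3.2 hold at every $a\notin\mathcal E$.*

This does not yet give a CLT, because $G$ may send every starting point into $\mathcal E$. We therefore perturb the loss. The simplest perturbation is a linear tilt,
$$\ell_v(z;\theta)=\ell(z;\theta)-v^\top\theta.$$
For a ridge-penalized loss, this just moves the center of the penalty.

We also use a larger family. With $\arctan$ acting coordinatewise, let
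$$\ell_P(z;\theta)=\ell(z;\theta)+P(\arctan\theta).$$
Here $P$ ranges over the set $\mathcal O_T$ of polynomials of degree at most $2T$ with $\sup_\theta\|\nabla^2(P\circ\arctan)(\theta)\|<\gamma/2$. This is an open neighborhood of $0$ in a finite-dimensional space. Below, all trajectories and stable points refer to the perturbed loss.

**Theorem 4.3** (Generic CLT). *Let Assumption 4.1 hold, and fix $\theta_0$ and $T$.*

*(a). For any $\rho$, condition $(\mathrm C_T)$ holds for $\ell_P$ for almost every $P\in\mathcal O_T$.*

*(b). If $\rho<1$, the stable point of $\ell_v$ is regular for almost every $v$.*

*(c). If $\sum_{j=1}^{T-2}\rho^j<1$, then $(\mathrm C_T)$ holds for $\ell_v$ for almost every $v$. In particular, if $\rho\le1/2$, almost every $v$ gives the CLT at all horizons.*

*(d). The threshold in (c) is sharp. If $\sum_{j=1}^{T-2}\rho^j\ge1$, there is an instance with $d=1$, squared loss and Gaussian data in which $U_{n,T}$ has a non-Gaussian limit for every $v$ near $0$.*

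*In (a)–(c), the covariance is given by the usual formula, with $A=\nabla G$.*

The critical values of $\rho$ for $T=3,4,5,\dots$ are $1,\ 0.618\ldots,\ 0.543\ldots,\ \dots$, and they decrease to $1/2$.

By (b), an analyst may draw an arbitrarily small $v$ from a density, once, and retrain with $\ell_v$. With probability one, the CLT at the stable point holds and $\hat V_\infty$ is consistent. The target is then the tilted stable point, which lies within $\|v\|/(\gamma(1-\rho))$ of the original one.

## 5 Inference without Normality

We now return to the unperturbed loss and use only Assumption 2.1. Let $\vartheta_{k+1}=G(\vartheta_k)$ be any population trajectory, such as $\vartheta_k=\theta_k$ or $\vartheta_k=\theta_{\rm PS}$. Define
$$Q_k=\frac1n\sum_ig(z_{k,i};\vartheta_{k+1})g(z_{k,i};\vartheta_{k+1})^\top,\qquad \Gamma_t=\sum_{k=0}^{t-1}\rho^{2(t-1-k)}\big(2\|Q_k\|+\|\Omega(\vartheta_k)\|\big).$$
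For fixed $\tau>0$ and $\delta\in(0,1)$, let
$$\Psi(x)=(\tau+x)\big(d\log(1+x/\tau)+2\log(1/\delta)\big).$$

**Theorem 5.1** (Finite-sample deviation bound). *For all $n,t\ge1$,*
$$\mathbb P\Big(\gamma^2n\|\hat\theta_t-\vartheta_t\|^2>\Psi(\Gamma_t)\Big)\le\delta\exp\Big(\frac{\gamma^2n\rho^{2t}\|\theta_0-\vartheta_0\|^2}{2\tau}\Big).$$
*For $\vartheta_k=\theta_k$, the right-hand side equals $\delta$.*

The normalizer $\Gamma_t$ involves unknown quantities, but it has an asymptotic upper bound that can be computed from the retraining batches.

**Corollary 5.2** (Confidence balls at every instance). *Let*
$$\hat\Gamma_t=\tau+4\sum_{k<t}\rho^{2(t-1-k)}\|\hat\Omega_k\|,\qquad \mathcal B_t=\big\{\theta:\gamma^2n\|\hat\theta_t-\theta\|^2\le\Psi(\hat\Gamma_t)\big\}.$$
*Then $\liminf_n\mathbb P(\theta_t\in\mathcal B_t)\ge1-\delta$ for each fixed $t$. If $\rho<1$, then also $\liminf_n\mathbb P(\theta_{\rm PS}\in\mathcal B_{t_n})\ge1-\delta$.*

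Like the bias-aware regions of Li et al., these balls use known values of $\gamma$ and $\rho$. They need no perturbed policies.

Their radius has the right order. Take $\ell=\|z-\theta\|^2/2$ and $\mathcal D(\theta)=\mathcal N(\rho\theta,I_d)$. Then $n\|\hat\theta_t-\theta_t\|^2\sim s_t\chi^2_d$, where $s_t=\sum_{k<t}\rho^{2k}$. With $\tau=s_t$, $\Psi(\hat\Gamma_t)$ converges in probability to $6s_t(d\log6+2\log(1/\delta))$. For $\delta\le1/2$, this is within a universal factor of the exact quantile.

## 6 Examples

**Setting.** Let $d=1$, $\ell=(z-\theta)^2/2$, $\theta_0=0$ and $0<c<1/5$. Let $\mathcal D(\theta)$ be the law of $\zeta+Y_\theta$, where $\zeta\sim\mathcal N(0,1)$ is independent of $Y_\theta$, and $Y_0=0$. Then $\theta_t=0$ for all $t$, and $U_{n,1}\sim\mathcal N(0,1)$. Below, $U$ and $\xi$ are independent standard normals.

**A kink.** If $Y_\theta=c|\theta|$, then $U_{n,2}$ has the law of $c|U|+\xi$. Here (R1) holds and (R2) fails.

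**Rare large responses.** Let $p\in\{2,3\}$. For $0<|\theta|\le1$, let $Y_\theta=c\,\mathrm{sgn}(\theta)|\theta|^{1-p}$ with probability $|\theta|^p$, and $Y_\theta=0$ otherwise. For $|\theta|>1$, let $Y_\theta=c\,\mathrm{sgn}(\theta)$. Then $G(\theta)=c\theta$ on $[-1,1]$.

For $0\le h<h'\le1$, coupling through one uniform variable gives
$$\mathbb E|Y_h-Y_{h'}|=c\big(h+h'-2h^ph'^{\,1-p}\big)\le(2p-1)c\,(h'-h).$$
By symmetry and the triangle inequality, Assumption 2.1 holds with $\rho=5c<1$. The gradient variance is at least one. Each $\hat\theta_t$ with $t\ge1$ has an independent Gaussian summand, and hence an integrable characteristic function. So every hypothesis listed in Theorem 3.4 of Li et al. holds, and that theorem predicts $U_{n,2}\Rightarrow\mathcal N(0,1+c^2)$. The actual limits are different.

- If $p=2$ and $U_{n,1}=u$, the number of nonzero $Y$'s in the next batch is asymptotically Poisson with mean $u^2$. Each contributes $c/u$ to $U_{n,2}$. Thus $U_{n,2}\Rightarrow\xi+c\,\Pi/U$, where $\Pi\mid(U,\xi)\sim\mathrm{Poisson}(U^2)$. This law has infinite fourth moment, and (R1) fails.
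- If $p=3$, with probability tending to one no nonzero $Y$ is drawn. Thus $U_{n,2}\Rightarrow\mathcal N(0,1)$. The origin is regular, but $A(0)=0\ne G'(0)$. The truncation in (R2) therefore cannot be omitted.

In both cases the gradient variance is discontinuous at $0$, while the proof of Li et al. uses its continuity. The stronger hypotheses of Gao et al. exclude these examples.

**Joint versus marginal normality.** Let $d=2$, $\ell=\|z-\theta\|^2/2$, $\theta_0=0$ and $\mathcal D(\theta)=\mathcal N(G(\theta),I_2)$, where $G(re^{i\phi})=cre^{2i\phi}$. This map is positively homogeneous and preserves the class of centered isotropic Gaussian laws. So each $U_{n,t}$ is Gaussian, although $0$ is not regular. The converse statements of Section 3 must therefore refer to joint laws.

## 7 Conclusion

Under Wasserstein sensitivity and finite, nondegenerate variance, joint asymptotic normality of RRM is equivalent to a tail condition and a differentiability condition. These hold for almost every perturbation of a smooth loss, and valid confidence balls remain available where they fail. Our limit theorems are pointwise in the distribution map and give no rate. Stateful feedback and prediction-powered updates are natural settings in which to seek similar characterizations.

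## A Theoretical Details

### A.1 Classical Results

We use the following published results.

**(F1).** Suppose that the row sums of a rowwise i.i.d. real array $Y_{n,1},\dots,Y_{n,n}$, with $Y_{n,1}\to0$ in probability, converge weakly to $S$. Then $S$ is infinitely divisible. If $S$ is Gaussian, then $n\,\mathbb P(|Y_{n,1}|>\eta)\to0$ for every $\eta>0$. The same holds along subsequences [Kallenberg, 2002, Chapters 5 and 15].

**(F2).** An infinitely divisible real variable $S$ with $\mathbb Ee^{cS^2}<\infty$ for some $c>0$ is Gaussian [Sato, 1999, Theorem 26.1].

**(F3).** If two gradients of convex functions push an absolutely continuous law $\mu$ forward to the same law, they agree $\mu$-almost everywhere [McCann, 1995].

**(F4).** Lipschitz maps between Euclidean spaces have the following properties [Evans and Gariepy, 2015].

- (Rademacher) They are differentiable almost everywhere.
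- (Morrey) For Lipschitz $h:\mathbb R^d\to\mathbb R$ and $r=\|a'-a\|$, the quantity $|h(a')-h(a)|/r$ is at most $C_d$ times the $L^{d+1}$ average of $\|\nabla h\|$ over the ball of radius $2r$ about $a$.
- (Coarea formula) If $h$ is a Lipschitz map into $\mathbb R^d$ and $\mathcal E\subset\mathbb R^d$ is null, then the points of $h^{-1}(\mathcal E)$ at which $\nabla h$ has rank $d$ form a null set.

### A.2 Details of Section 3: Inference under Wasserstein Sensitivity

Fix $a$ and $b=G(a)$, and write $\Omega=\Omega(a)$. Assumption 2.1 gives the following facts.

- $f_n(u,\cdot)$ is $\beta$-Lipschitz and is the gradient of a $\gamma$-strongly convex function.
- $f_n(\cdot,w)$ is $3\beta\varepsilon$-Lipschitz, and $f_n(\cdot,0)$ is $\beta\varepsilon$-Lipschitz.
- Since $F(a,b)=0$, we have $\|f_n(0,0)\|\le\mathbb E_a\big[\|g(z;b)\|^2\mathbf 1\{\|g(z;b)\|>\sqrt n\}\big]\to0$.

Pointwise convergence of $f_n$ is therefore locally uniform, and limits inherit the first two properties. This proves the claims about $H$ and $B$ after Definition 3.1.

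Moreover, $f_n(0,w)=\sqrt nF(a,b+w/\sqrt n)+f_n(0,0)$, and consecutive scales $n^{-1/2}$ have bounded ratio. Hence $f_n(0,w)\to Hw$ for all $w$ if and only if $F(a,\cdot)$ has derivative $H$ at $b$. Finally, (R1) always holds at $u=0$, by finite variance.

**Proof of Proposition 3.2.** Write $g=g(z;b)$ and take expectations under $\mathcal D(a+u/\sqrt n)$. Markov's inequality gives
$$n\,\mathbb P(\|g\|>2\eta\sqrt n)\le\eta^{-1}\sqrt n\,\mathbb E(\|g\|-\eta\sqrt n)_+,$$
so (1) implies (R1). Also,
$$\big\|f_n(u,w)-\sqrt nF(a+u/\sqrt n,\,b+w/\sqrt n)\big\|\le\sqrt n\,\mathbb E(\|g\|-\sqrt n)_+,$$
so (R2) holds with $(B,H)=\nabla F(a,b)$. Since $G$ is Lipschitz, expanding $F(a',G(a'))=0$ at $a'=a$ gives $\nabla G(a)=-H^{-1}B$. The last claim follows from $\sqrt n(\|g\|-\eta\sqrt n)_+\le\eta^{-1}\|g\|^2\mathbf 1\{\|g\|>\eta\sqrt n\}$. ∎

#### A.2.1 One Retraining Step

Draw $z_1,\dots,z_n$ i.i.d. from $\mathcal D(a+u/\sqrt n)$, and let $\hat b$ be the empirical risk minimizer. Let $K_n(u)$ be the law of $w_n=\sqrt n(\hat b-b)$. Put
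$$X_i=g(z_i;b),\qquad S_n=\frac1{\sqrt n}\sum_i\big(X_i-\mathbb E([X_i]_{\sqrt n})\big),\qquad\hat f_n(w)=\frac1{\sqrt n}\sum_ig(z_i;b+w/\sqrt n).$$
When we write $u_n\to u$, the sample is drawn with $u_n$ in place of $u$.

**Lemma A.1.** *(a). We have*
$$W_1(K_n(u),K_n(u'))\le\rho\|u-u'\|,\qquad\mathbb E\|w_n\|\le\rho\|u\|+\gamma^{-1}\sqrt{\operatorname{tr}\Omega}.$$

*(b). If $u_n\to u$, then $\hat f_n(w)-f_n(u,w)-S_n\to0$ in probability, uniformly over bounded sets of $w$. In particular, $f_n(u,w_n)+S_n\to0$ in probability.*

*Proof.* (a) Couple the two samples by i.i.d. optimal pairs $(z_i,z_i')$, with minimizers $\hat b,\hat b'$. Strong convexity gives
$$\gamma\|\hat b-\hat b'\|\le\Big\|\frac1n\sum_i\big(g(z_i;\hat b')-g(z_i';\hat b')\big)\Big\|\le\frac\beta n\sum_i\|z_i-z_i'\|.$$
Taking expectations proves the first bound. At $u=0$ the $X_i$ are centered and $\gamma\|w_n\|\le\|n^{-1/2}\sum_iX_i\|$. This proves the second bound at $u=0$, and the first bound extends it to all $u$.

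(b) The process $\hat f_n(w)-f_n(u_n,w)-S_n$ is the centered version of $n^{-1/2}\sum_i\big(g(z_i;b+w/\sqrt n)-X_i\big)$. It is $2\beta$-Lipschitz in $w$ and has second moment at most $\beta^2\|w\|^2/n$. A finite net gives uniform convergence on bounded sets. Replacing $u_n$ by $u$ costs at most $3\beta\varepsilon\|u_n-u\|$. The last claim follows because $w_n$ is tight and $\hat f_n(w_n)=0$. ∎

**Lemma A.2.** *The following statements hold, also along subsequences.*

*(a). If $u_n\to u$ and (R1) holds at $u$, then $S_n\Rightarrow\mathcal N(0,\Omega)$ and $n^{-1}\sum_iX_iX_i^\top\to\Omega$ in probability.*

*(b). If $u$ is fixed and $S_n\Rightarrow S$, with $\mathbb Ee^{c\|S\|^2}<\infty$ for some $c>0$, then (R1) holds at $u$.*

*Proof.* (a) An optimal coupling and Markov's inequality give
$$n\,\mathbb P(\|X_1\|>2\eta\sqrt n)\le n\,\mathbb P_{a+u/\sqrt n}(\|g(z;b)\|>\eta\sqrt n)+\beta\varepsilon\|u_n-u\|/\eta\to0.$$
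Now couple each $z_i$ optimally with $z_i'\sim\mathcal D(a)$, independently over $i$, and put $X_i'=g(z_i';b)$. Then $\sqrt n\,\mathbb E\|X_1-X_1'\|\le\beta\varepsilon\|u_n\|$. Splitting according to whether $\|X_1\|$ and $\|X_1'\|$ are both at most $\eta\sqrt n$, we get
$$\mathbb E\big\|[X_1]_{\sqrt n}-[X_1']_{\sqrt n}\big\|^2\le2\eta\beta\varepsilon\|u_n\|+4n\,\mathbb P(\|X_1\|>\eta\sqrt n)+4n\,\mathbb P(\|X_1'\|>\eta\sqrt n).$$
Let $n\to\infty$ and then $\eta\to0$. Since $X_1'$ has a fixed square-integrable law, we obtain $\mathbb E\|[X_1]_{\sqrt n}-X_1'\|^2\to0$.

With probability tending to one, $X_i=[X_i]_{\sqrt n}$ for all $i$. Hence both $S_n-n^{-1/2}\sum_iX_i'$ and $n^{-1}\sum_i\|X_i-X_i'\|^2$ tend to zero in probability. The classical CLT and law of large numbers for the $X_i'$ finish the proof.

(b) The summands of $S_n$ are i.i.d. with mean norm $O(n^{-1/2})$. By (F1) and (F2), each coordinate of $S$ is Gaussian. The second part of (F1), applied to each coordinate, gives (R1), because the centering $\mathbb E([X_1]_{\sqrt n})$ is bounded. ∎

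The next lemma is the main step in the converse.

**Lemma A.3.** *Fix $u$.*

*(a). If (R1) holds at $u$ and $f_n(u,w)\to H(w-\mu)$ for all $w$, then $K_n(u)\Rightarrow\mathcal N(\mu,H^{-1}\Omega H^{-1})$.*

*(b). If $\Omega\succ0$ and $K_n(u)\Rightarrow\mathcal N(\mu,\Lambda)$, then $\Lambda\succ0$, (R1) holds at $u$, and $f_n(u,w)\to H(w-\mu)$ for all $w$. Here $H$ is the unique positive definite solution of $H\Lambda H=\Omega$.*

*Proof.* (a) Lemma A.1(b) gives $H(w_n-\mu)=-S_n+o_P(1)$. Apply Lemma A.2(a).

(b) Let $Z\sim\mathcal N(\mu,\Lambda)$. By Arzelà–Ascoli, every subsequence has a further subsequence along which $f_n(u,\cdot)\to f$ locally uniformly. The limit $f$ is Lipschitz and is the gradient of a convex function. Along this subsequence, Lemma A.1(b) gives $S_n\Rightarrow-f(Z)$.

Since $\|f(Z)\|\le\|f(0)\|+\beta\|Z\|$, Lemma A.2(b) gives (R1) at $u$ along the subsequence. Lemma A.2(a) then gives $f(Z)\sim\mathcal N(0,\Omega)$.

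If $\Lambda$ were singular, $f(Z)$ would lie in a Lipschitz image of a hyperplane, which is a null set. So $\Lambda\succ0$. Now $f$ and $w\mapsto H(w-\mu)$ are both gradients of convex functions, and both push $\mathcal N(\mu,\Lambda)$ forward to $\mathcal N(0,\Omega)$. By (F3) and continuity, they are equal. The limit does not depend on the subsequence, so the conclusions hold along the full sequence. ∎

**Lemma A.4.** *Let $(Y_n,U_n)\Rightarrow(Y,U)$ be random vectors, and let $U_n'$ have conditional law $K_n(U_n)$ given $(Y_n,U_n)$.*

*(a). If $K_n(u)\Rightarrow K(u)$ for every $u$, then $(Y_n,U_n,U_n')\Rightarrow(Y,U,U')$, where $U'$ has conditional law $K(U)$ given $(Y,U)$.*

*(b). Suppose that $\Omega\succ0$ and $(U_n,U_n')$ converges to a Gaussian pair $(U,U')$. Then $U'$ is nondegenerate. If $U$ is also nondegenerate, then $a$ is regular.*

*Proof.* (a) Let $\phi$ be bounded and Lipschitz. By Lemma A.1(a), the functions $u\mapsto\int\phi\,dK_n(u)$ are uniformly bounded and uniformly Lipschitz, so they converge locally uniformly. Hence $\mathbb E[\chi(Y_n,U_n)\phi(U_n')]$ has the required limit for every bounded continuous $\chi$. The triple is tight, and these products determine its limit.

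(b) Write the conditional law of $U'$ given $U=u$ as $\mathcal N(\mu+Au,\Lambda)$. By Lemma A.1(a) and a diagonal argument, every subsequence has a further subsequence along which $K_n(u)\Rightarrow K(u)$ for all $u$, with $K$ weakly continuous. By (a) and uniqueness of conditional laws, $K(u)=\mathcal N(\mu+Au,\Lambda)$ almost surely under the law of $U$. By continuity, this holds on the whole support of $U$.

Thus $K_n(u)\Rightarrow\mathcal N(\mu+Au,\Lambda)$ on that support. Lemma A.3(b) gives $\Lambda\succ0$, so $U'$ is nondegenerate.

If the support is $\mathbb R^d$, the same lemma gives (R1) and $f_n(u,w)\to H(w-\mu-Au)$ for all $u,w$. The matrix $H$ depends only on $\Lambda$ and $\Omega$, and not on $u$. Since $f_n(0,0)\to0$, we have $\mu=0$. This is (R2). ∎

#### A.2.2 Central Limit Theorems and Covariance Estimation

**Proof of Theorem 3.3.** Given the past, $U_{n,t+1}$ has law $K_n(U_{n,t})$ with base point $a=\theta_t$, and $U_{n,0}=0$.

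(a) Lemma A.3(a) gives $U_{n,1}\Rightarrow\mathcal N(0,\Sigma(\theta_0))$. At each regular $\theta_t$, it gives $K_n(u)\Rightarrow\mathcal N(A(\theta_t)u,\Sigma(\theta_t))$ for every $u$. Apply Lemma A.4(a) inductively.

(b) Apply Lemma A.3(b) with $a=\theta_0$ and $u=0$. Since $f_n(0,0)\to0$, it shows that $F(\theta_0,\cdot)$ is differentiable at $\theta_1$. It also shows that the limit of $U_{n,1}$ is nondegenerate. If $t<T$ and the limit of $U_{n,t}$ is nondegenerate, Lemma A.4(b) shows that $\theta_t$ is regular and that the limit of $U_{n,t+1}$ is nondegenerate. Induction finishes the proof. ∎

**Proof of Theorem 3.4.** Take $a=b=\theta_{\rm PS}$. Then $U^*_{n,t}=\sqrt n(\hat\theta_t-\theta_{\rm PS})$ is a Markov chain with kernel $K_n$. Let $\pi_{n,t}$ be its law at time $t$. By Lemma A.1(a),
$$\mathbb E\|U^*_{n,t}\|\le\sqrt n\rho^t\|\theta_0-\theta_{\rm PS}\|+\frac{\sqrt{\operatorname{tr}\Omega}}{\gamma(1-\rho)},\tag{3}$$
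and
$$W_1(\pi_{n,t+1},\pi_{n,t})\le\rho^tW_1(\pi_{n,1},\pi_{n,0})=O(\sqrt n\rho^t).$$
So $U^*_{n,t_n}$ is tight, and along any subsequence on which it converges, $U^*_{n,t_n+1}$ has the same limit.

(a) By Lemmas A.3(a) and A.4(a), every such limit is invariant under the kernel $u\mapsto\mathcal N(Au,\Sigma)$. Since $\|A\|\le\rho<1$, iterating this kernel shows that its only invariant law is $\mathcal N(0,V_\infty)$. Lemma A.4(a) gives the joint limit.

(b) By Lemma A.4(b), the second marginal of the Gaussian limit is nondegenerate. The first marginal has the same law, so Lemma A.4(b) also gives regularity. ∎

**Proof of Theorem 3.5.** Take $a=\theta_t$, or take $a=\theta_{\rm PS}$ and $t=t_n$. In both cases $\sqrt n(\hat\theta_t-a)$ is tight. It therefore suffices to prove consistency conditionally on $\sqrt n(\hat\theta_t-a)=u_n$, for every convergent sequence $u_n\to u$. For $t=0$ we have $u_n=0$, and $\hat A_0$ is not needed.

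By Lemma A.1(b), $\hat H_te_j=\hat f_n(w_n+e_j)-\hat f_n(w_n)\to H(a)e_j$ in probability. Since $\|g(z_i;\hat b)-X_i\|\le\beta\|w_n\|/\sqrt n$, Lemma A.2(a) gives $\hat\Omega_t\to\Omega(a)$ in probability.

The vectors $\sqrt k(\tilde\theta_{j,l}-b)$, $l\le J$, are i.i.d. with law $K_k(e_j+\sqrt{k/n}\,u_n)$. By Lemmas A.1(a) and A.3(a), this law converges to $\mathcal N(A(a)e_j,\Sigma(a))$. For any $\eta>0$, the probability that a given coordinate exceeds its limiting mean by $\eta$ is eventually below a constant smaller than $1/2$. The same holds on the other side. By Chebyshev's inequality, the coordinatewise median converges to $A(a)e_j$ in probability. Also $\sqrt k(\hat\theta_{t+1}-b)\to0$ in probability, so $\hat A_t\to A(a)$.

The recursion (2) is continuous in its inputs, as is the solution of $V=AV A^\top+\Sigma$ on $\{\|A\|<1\}$. This proves consistency. Slutsky's theorem gives the coverage statements. ∎

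### A.3 Details of Section 4: Generic Normality under Performativity

**Proof of Proposition 4.2.** Translate the data so that $0\in\mathcal Z$. For Lipschitz $\phi:\mathcal Z\to\mathbb R$, the function $h_\phi(a)=\mathbb E_a\phi$ is $\varepsilon\operatorname{Lip}(\phi)$-Lipschitz. For integers $R\ge1$, let $\mathcal L_R$ be the set of $1$-Lipschitz functions on $\mathcal Z$ that vanish on $\{\|z\|\le R\}$.

**Step 1: Distant mass moves slowly at almost every point.** Choose a countable $\mathcal C_R\subset\mathcal L_R$, consisting of functions with bounded support, such that every member of $\mathcal L_R$ is a pointwise limit of a sequence in $\mathcal C_R$. To obtain it, truncate at $\pm(j-\|z\|)_+$ for each integer $j$, and note that each truncated class is separable in the uniform norm by Arzelà–Ascoli.

Off a null set, all $h_\phi$ with $\phi\in\bigcup_R\mathcal C_R$ are differentiable. At such a point $a$, put
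$$L_R(a)=\sup_{\phi\in\mathcal C_R}\|\nabla h_\phi(a)\|\le\varepsilon.$$
We claim that $L_R(a)\to0$ as $R\to\infty$. Otherwise, for some $\eta>0$, we can successively choose $\phi_1,\phi_2,\dots$ in $\bigcup_R\mathcal C_R$ with disjoint supports and $\|\nabla h_{\phi_j}(a)\|>\eta$. Every sum $\sum_{j\le N}\pm\phi_j$ is $2$-Lipschitz, since at most two terms contribute to any increment. Averaging over the signs gives
$$N\eta^2\le\sum_{j\le N}\|\nabla h_{\phi_j}(a)\|^2=\mathbb E_\pm\Big\|\sum_{j\le N}\pm\nabla h_{\phi_j}(a)\Big\|^2\le4\varepsilon^2$$
for every $N$, a contradiction.

Apply Morrey's inequality to $h_\phi$ for $\phi\in\mathcal C_R$, and bound $\|\nabla h_\phi\|$ by $L_R$. The resulting bound extends to $\mathcal L_R$ by dominated convergence, since $|\phi(z)|\le\|z\|$. If $a$ is also a Lebesgue point of every $L_R^{d+1}$, we obtain
$$\limsup_{a'\to a}\ \sup_{\phi\in\mathcal L_R}\frac{|h_\phi(a')-h_\phi(a)|}{\|a'-a\|}\le C_dL_R(a)\xrightarrow[R\to\infty]{}0.\tag{4}$$

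Fix a countable $C^1$-dense subset of $C_c^1(\mathbb R^m)$. Let $\mathcal E$ be a Borel null set outside which (4) holds and $h_\phi$ is differentiable for every $\phi$ in this subset. The set $\mathcal E$ does not depend on the loss. Fix $a\notin\mathcal E$, and let $b=G(a)$.

**Step 2: Condition (1).** For each $R$, the function $\phi_n=\beta^{-1}(\|g(\cdot;b)\|-\eta\sqrt n)_+$ belongs to $\mathcal L_R$ for large $n$. Finite variance gives $\sqrt n\,h_{\phi_n}(a)\to0$. By (4),
$$\limsup_n\sqrt n\,h_{\phi_n}(a+u/\sqrt n)\le C_dL_R(a)\|u\|.$$
Letting $R\to\infty$ proves (1).

**Step 3: Differentiability of $F$.** Let $\phi$ be a coordinate of $g(\cdot;b)-g(0;b)$. Choose a smooth, $(2/R)$-Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $\{\|z\|\le R\}$ and to $0$ on $\{\|z\|\ge2R\}$. Since $|\phi(z)|\le\beta\|z\|$ on $\mathcal Z$, we have $(1-\chi)\phi\in5\beta\mathcal L_R$. Also $\chi\phi\in C^1_c(\mathbb R^m)$, so it can be approximated in Lipschitz norm from the countable subset.

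By (4), for every $\eta>0$ we can therefore write $h_\phi$ as a function differentiable at $a$ plus a remainder whose difference quotients at $a$ have absolute limsup at most $\eta$. The derivatives of the first summands are Cauchy as $\eta\to0$, and their limit is the derivative of $h_\phi$. Hence $F(\cdot,b)$ is differentiable at $a$.

The other partial derivative, $\partial_2F(a',b')=\mathbb E_{a'}\nabla_\theta g(z;b')$, is jointly continuous, because its integrand is bounded and jointly continuous and $\mathcal D$ is weakly continuous. So $F$ is differentiable at $(a,b)$. ∎

**Proof of Theorem 4.3.** The perturbed losses satisfy Assumptions 2.1 and 4.1. The constants are $(\beta,\gamma)$ for $\ell_v$ and $(2\beta,\gamma/2)$ for $\ell_P$. Their mean gradients are $C^1$ in the second argument, so the initial condition in $(\mathrm C_T)$ holds. By Proposition 4.2, for (a)–(c) it suffices to show that the relevant points avoid $\mathcal E$. Below, $F$ refers to the unperturbed loss.

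(a) The trajectory solves $F(\theta_{t-1},\theta_t)+\nabla(P\circ\arctan)(\theta_t)=0$. The gradient of $P\circ\arctan$ is bounded on $\mathbb R^d$ and linear in $P$. Strong convexity and induction therefore show that $P\mapsto\theta_t(P)$ is Lipschitz on $\mathcal O_T$.

Fix $1\le t<T$ and $P$ such that $\theta_t(P)\notin\{\theta_1(P),\dots,\theta_{t-1}(P)\}$. Put $y_s=\arctan\theta_s(P)$. For $e\in\mathbb R^d$, define
$$P_e(y)=e^\top(y-y_t)\prod_{s=1}^{t-1}\|y-y_s\|^2.$$
This polynomial has degree less than $2T$ and is linear in $e$. The gradient of $P_e\circ\arctan$ vanishes at $\theta_1(P),\dots,\theta_{t-1}(P)$. At $\theta_t(P)$ it equals $De$ for an invertible diagonal matrix $D$.

For small $e$, adding $P_e$ therefore leaves the first $t-1$ iterates unchanged, while
$$2\beta\|\theta_t(P+P_e)-\theta_t(P)\|\ge\|De\|.$$
So the derivative of $\theta_t(\cdot)$ at $P$, if it exists, has rank $d$. By (F4), the set of such $P$ with $\theta_t(P)\in\mathcal E$ is null. If some $\theta_t(P)$ with $1\le t<T$ lies in $\mathcal E$, the first such iterate differs from $\theta_1(P),\dots,\theta_{t-1}(P)$. A union over $t$ proves (a).

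(b) The tilted stable point solves $F(\theta,\theta)=v$. It lies in $\mathcal E$ only if $v$ belongs to the image of $\mathcal E$ under the Lipschitz map $\theta\mapsto F(\theta,\theta)$. This image is null.

(c) Let $\theta_t,\theta_t'$ be the trajectories for $v,v'$, and put $\Delta_t=\|\theta_t-\theta_t'\|$, so that $\Delta_0=0$. Then
$$v-v'=\big(F(\theta_{t-1},\theta_t)-F(\theta_{t-1},\theta_t')\big)+\big(F(\theta_{t-1},\theta_t')-F(\theta_{t-1}',\theta_t')\big).$$
The first difference has norm between $\gamma\Delta_t$ and $\beta\Delta_t$. The second has norm at most $\rho\gamma\Delta_{t-1}$. By induction, $\gamma\Delta_t\le(1+\rho+\dots+\rho^{t-1})\|v-v'\|$. Using this bound for $\Delta_{t-1}$ gives
$$\beta\Delta_t\ge\Big(1-\sum_{j=1}^{t-1}\rho^j\Big)\|v-v'\|.$$
For $1\le t\le T-1$, the factor on the right is positive. Thus $v\mapsto\theta_t(v)$ has a Lipschitz inverse on its range, and the preimage of $\mathcal E$ is null. If $\rho\le1/2$, take a countable union over $T$.

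(d) Here $T\ge3$. Choose $0<r\le\min(\rho,1)$ with $\sum_{j=1}^{T-2}r^j=1$, and put $x_t=(r/2)^t$. For small $|h|$, define
$$\mu(x_t+h)=x_{t+1}+\begin{cases}rh,&0\le t\le T-3,\\-rh,&t=T-2,\\r|h|,&t=T-1.\end{cases}$$
Since $|x_{s+1}-x_{t+1}|=\frac r2|x_s-x_t|$, this function is $r$-Lipschitz on the union of sufficiently small intervals. Extend it to an $r$-Lipschitz function on $\mathbb R$.

Take $\ell=(z-\theta)^2/2$, $\mathcal D(\theta)=\mathcal N(\mu(\theta),1)$ and $\theta_0=x_0$. The assumptions hold with $\beta=\gamma=1$ and $\varepsilon=\rho$. The tilted trajectory satisfies $\theta_{t+1}=\mu(\theta_t)+v$. For all small $v$ and $1\le t\le T-2$, we get $\theta_t=x_t+(1+r+\dots+r^{t-1})v$. Therefore
$$\theta_{T-1}=x_{T-1}+(1-r-\dots-r^{T-2})v=x_{T-1}.$$
The trajectory thus hits the kink for every small $v$.

The earlier iterates lie where $\mu$ is affine, so $U_{n,T-1}\Rightarrow Z$ for a nondegenerate centered normal $Z$. It follows that $U_{n,T}\Rightarrow r|Z|+\xi$, with $\xi$ an independent standard normal. This law has a positive third cumulant, so it is not Gaussian. ∎

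### A.4 Details of Section 5: Inference without Normality

**Proof of Theorem 5.1.** Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$, and put
$$M(r)=\mathbb E_\omega e^{r\omega_1}=\mathbb E_\omega\cosh(r\omega_1).$$
This function is increasing on $[0,\infty)$. Write $R_k=\gamma\sqrt n\|\hat\theta_k-\vartheta_k\|$ and $b_k=2\|Q_k\|+\|\Omega(\vartheta_k)\|$.

**Step 1: One round.** We show that, for every $\lambda\ge0$,
$$\mathbb E\big[M(\lambda R_{k+1})e^{-\lambda^2b_k/2}\,\big|\,\text{batches }0,\dots,k-1\big]\le M(\lambda\rho R_k).\tag{5}$$
Condition on those batches. Let $Y=n^{-1/2}\sum_ig(z_{k,i};\vartheta_{k+1})$. Strong convexity gives $R_{k+1}\le\|Y\|$.

Couple $z\sim\mathcal D(\hat\theta_k)$ and $z'\sim\mathcal D(\vartheta_k)$ optimally, and set $X=g(z;\vartheta_{k+1})$ and $X'=g(z';\vartheta_{k+1})$. Then $X'$ is centered with covariance $\Omega(\vartheta_k)$, and
$$\kappa:=\sqrt n\,\mathbb E\|X-X'\|\le\rho R_k.$$

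Let $\psi$ be the projection of $\mathbb R$ onto $[-1/2,1/2]$. For every real $x$,
$$e^{x-x^2}\le1+\psi(x),\qquad\psi(x)\le x+x^2/2.$$
On $[-1/2,1/2]$, the first inequality is the standard bound $\log(1+x)\ge x-x^2$. It extends to $\mathbb R$ because $x-x^2$ decreases as $x$ moves away from this interval. The second follows from $\psi(x)\le\max(x,-1/2)$ and $x+x^2/2\ge-1/2$.

Fix $\omega$ and put $s=\lambda\omega/\sqrt n$. By independence,
$$\mathbb E\exp\big(\lambda\omega^\top Y-\lambda^2\omega^\top Q_k\omega\big)\le\exp\big(n\,\mathbb E\psi(s^\top X)\big)\le\exp\big(\lambda^2\|\Omega(\vartheta_k)\|/2+h(\omega)\big),$$
where $h(\omega)=n\,\mathbb E[\psi(s^\top X)-\psi(s^\top X')]$. The function $h$ is odd. Using $\omega^\top Q_k\omega\le\|Q_k\|$ and averaging over $\omega$, we bound the left side of (5) by $\mathbb E_\omega e^{h(\omega)}=\mathbb E_\omega\cosh h(\omega)$.

If $\kappa=0$, then $h=0$ and (5) follows. Otherwise, let $\nu$ be the law of $(X-X')/\|X-X'\|$ under the probability measure with density proportional to $\|X-X'\|$. Since $\psi$ is $1$-Lipschitz,
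$$|h(\omega)|\le\lambda\kappa\int|\omega^\top e|\,\nu(de).$$
Jensen's inequality and rotation invariance give
$$\mathbb E_\omega\cosh h(\omega)\le\int\mathbb E_\omega\cosh(\lambda\kappa\,\omega^\top e)\,\nu(de)=M(\lambda\kappa)\le M(\lambda\rho R_k).$$
This proves (5).

**Step 2: Iterating and mixing.** We have $\Gamma_{k+1}=b_k+\rho^2\Gamma_k$ and $\Gamma_0=0$. Applying (5) backward in time, with parameters $\lambda,\rho\lambda,\rho^2\lambda,\dots$, yields
$$\mathbb E\big[M(\lambda R_t)e^{-\lambda^2\Gamma_t/2}\big]\le M(\lambda\rho^tR_0).$$
Set $\lambda=\|\zeta\|$ for an independent $\zeta\sim\mathcal N(0,\tau^{-1}I_d)$. For $r,x\ge0$,
$$\mathbb E_\zeta\big[M(\|\zeta\|r)e^{-\|\zeta\|^2x/2}\big]=\mathbb E_\zeta e^{r\zeta_1-\|\zeta\|^2x/2}=(1+x/\tau)^{-d/2}\exp\Big(\frac{r^2}{2(\tau+x)}\Big).$$
By Tonelli's theorem,
$$\mathbb E\Big[(1+\Gamma_t/\tau)^{-d/2}\exp\Big(\frac{R_t^2}{2(\tau+\Gamma_t)}\Big)\Big]\le\exp\Big(\frac{\rho^{2t}R_0^2}{2\tau}\Big).$$
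The integrand exceeds $1/\delta$ exactly when $R_t^2>\Psi(\Gamma_t)$. Markov's inequality finishes the proof. ∎

**Proof of Corollary 5.2.** Take either $\vartheta_k=\theta_k$ with $t$ fixed, or $\vartheta_k=\theta_{\rm PS}$ with $t=t_n$. In both cases the bound in Theorem 5.1 tends to $\delta$. Since $\Psi$ is increasing, it suffices to show that $\mathbb P(\Gamma_t\le\hat\Gamma_t)\to1$. Define $q,\hat q\ge0$ by
$$q^2=\sum_{k<t}\rho^{2(t-1-k)}\|Q_k\|,\qquad\hat q^2=\sum_{k<t}\rho^{2(t-1-k)}\|\hat\Omega_k\|.$$

Smoothness gives $\|Q_k\|^{1/2}\le\|\hat\Omega_k\|^{1/2}+\beta\|\hat\theta_{k+1}-\vartheta_{k+1}\|$. Hence
$$q\le\hat q+\beta\sum_{k<t}\rho^{t-1-k}\|\hat\theta_{k+1}-\vartheta_{k+1}\|=\hat q+o_P(1).$$
Indeed, for fixed $t$ the sum has mean $O(n^{-1/2})$ by Lemma A.1(a). At the stable point it has mean $O(t_n\rho^{t_n}+n^{-1/2})$ by (3).

Next, fix $j\ge1$ and consider $k=t-j\ge0$. Let $e$ be a top unit eigenvector of $\Omega(\vartheta_k)$. For every $L>0$,
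$$\|Q_k\|\ge\frac1n\sum_i\min\big\{(e^\top g(z_{k,i};\vartheta_{k+1}))^2,L\big\}.$$
The summand is a bounded Lipschitz function of $z_{k,i}$, and $\hat\theta_k-\vartheta_k\to0$ in probability. So the average converges in probability to the mean of the summand under $\mathcal D(\vartheta_k)$. Letting $L\to\infty$ gives $\|\Omega(\vartheta_k)\|\le\|Q_k\|+o_P(1)$.

Sum over $j$, discarding an arbitrarily small geometric tail in the stable case. This gives $\sum_{k<t}\rho^{2(t-1-k)}\|\Omega(\vartheta_k)\|\le q^2+o_P(1)$. Using $3(x+y)^2\le4x^2+12y^2$, we conclude that
$$\Gamma_t\le3q^2+o_P(1)\le4\hat q^2+o_P(1).$$
The right side is at most $\hat\Gamma_t=\tau+4\hat q^2$ with probability tending to one. ∎
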